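\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{On the number of observations needed for sign recovery\\ by LASSO under the best design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a Gaussian design, LASSO recovers the sign of a $k$-sparse vector of $\R^p$ from about $2k\log p$ observations. We study how far this number can be reduced when the design is chosen freely, the signal is arbitrarily large, and recovery is required only for most sign vectors of each sparsity up to $k$. We prove that the optimal number of observations is $\min\{p,\,k\log p,\,k^2\}$, up to a factor $O(\log k)$ for every $p$, a factor $O((\log\log k)^3)$ when $p$ is polynomial in $k$, and a constant factor when $\log p\ge k\log k$. Thus Gaussian designs are nearly optimal until $\log p$ reaches $k$, and beyond this point the sample size saturates. The lower bounds need no normalization, incoherence or eigenvalue condition, and no margin in the irrepresentability condition. Combined with known results on identifiability, they show that for very large $p$ thresholding the LASSO reduces the optimal sample size from order $k^2$ to $k^{1+o(1)}$.
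\end{abstract}

\section{Introduction}

Suppose that we observe
$$Y=X\beta+\varepsilon,$$
where $X$ is an $n\times p$ design with columns $X_1,\dots,X_p$, $\varepsilon$ is a noise vector and $\beta\in\R^p$ is sparse. The target is the vector $S(\beta)\in\{-1,0,1\}^p$ of the signs of the coefficients. We ask how small $n$ can be when the statistician chooses $X$ but has to estimate $S(\beta)$ by LASSO.

\subsection{LASSO and the irrepresentability curve}

The LASSO estimator \cite{tib} with tuning parameter $\lambda>0$ is
$$\widehat\beta(\lambda):=\underset{b\in\R^p}{\rm argmin}\ \tfrac12\|Y-Xb\|_2^2+\lambda\|b\|_1 .$$
A sign vector $s$ with support $I$ satisfies the \emph{irrepresentability condition} when
\begin{equation}\label{IC}
\ker(X_I)=\{0\}\quad\text{and}\quad \|X_{\overline I}'X_I(X_I'X_I)^{-1}s_I\|_\infty\le 1 .
\end{equation}
This condition is necessary for recovery with high probability, and with a strict inequality it is sufficient for large signals \cite{fuchs,mb,wain,zhao}. Tardivel and Bogdan \cite{tb} proposed to summarize a design by its \emph{irrepresentability curve}: $p^X_{\rm IC}(k)$ is the proportion of the sign vectors with $k$ non-zero components which satisfy (\ref{IC}). Our question is how far this curve can stay close to $1$.

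\subsection{Sign recovery by LASSO}

For iid Gaussian entries the transition occurs at $n\approx 2k\log p$ \cite{dossal,wain}. Incoherent designs with a small operator norm achieve the same order for random supports and signs \cite{cp}. The negative results for typical signals that we know of concern particular designs. Wainwright \cite{wain} treats Gaussian ensembles, Su, Bogdan and Cand\`es \cite{sbc} treat iid Gaussian designs under linear sparsity, and Kelner et al.\ \cite{kelner} construct hard covariance matrices. These results leave open whether a well-chosen design, or a preconditioner as in \cite{jia}, could do much better.

Lower bounds valid for every matrix are known when \emph{all} sparse vectors have to be recovered, by basis pursuit \cite{fpru,ln} or by a linear decoder \cite{garg}. A standard volume argument also gives $n\ge ck\log(p/k)$ if the constant $1$ in (\ref{IC}) is replaced by a fixed smaller one. LASSO with large signals needs no such margin, and Section \ref{illus} shows that the answer is then different.

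\subsection{Sign recovery by thresholded LASSO}

A sign vector $s$ is \emph{identifiable} when it is the only minimizer of $\|b\|_1$ subject to $Xb=Xs$. The main theorem of \cite{tb} states that, for large signals, thresholded LASSO can recover exactly the identifiable sign vectors. The identifiability curve $p^X_{\rm Idtf}$ is defined in the same way as $p^X_{\rm IC}$. It lies far above $p^X_{\rm IC}$ for each of the designs examined in \cite{tb}. We show that a large gap remains when the design is optimized for each method.

\subsection{Illustration of the main result}\label{illus}

Split $\R^n$ into $n/2$ orthogonal planes and place the same number of unit columns in each plane, no two of them collinear. A sign vector which uses each plane at most once satisfies (\ref{IC}) strictly. When $n$ is a large multiple of $k^2$, this is the case for most $k$-sparse sign vectors, however large $p$ is. Hence $k\log p$ is not a lower bound in general. Our main result, summarized in Table \ref{tab}, is that one of three designs is always nearly optimal: this one, a Gaussian matrix, or the identity.

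\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Number of predictors & Enough for some design & Needed for every design\\ \hline
$k\log k\le p\le k^{O(1)}$ & $k\log p$ & $k\log p/(\log\log k)^3$\\
$k\log k\le p\le e^{k}$ & $k\log p$ & $k\log p/\log k$\\
$p\ge k^{k}$ & $k^2$ & $k^2$
\end{tabular}
\caption{Order of the number of observations for sign recovery by LASSO.}\label{tab}
\end{table}

\subsection{Organization of the article}

Section 2 states Theorem \ref{main} and its consequence for the LASSO path, and describes the ideas of the proof. Section 3 compares the best irrepresentability curve with the best identifiability curve. Section 4 lists what remains open. All proofs are given in the Appendix.

\subsection{Notation and assumptions}

\begin{itemize}
\item $X_I$ and $v_I$ are the restrictions of $X$ and $v$ to the indices in $I$, and $\overline I$ is the complement of $I$. A coordinate of $v$ is written $v_j$ or $v(j)$, and $e_i$ is a vector of the canonical basis.
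\item The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.
\item We fix $\delta:=10^{-6}$. A design is \emph{$k$-reliable} if no two of its columns are equal up to sign and $p^X_{\rm IC}(j)\ge1-\delta$ for all $j\le k$. The first requirement is implied by general position, the usual condition for the uniqueness of LASSO \cite{ryan}.
\item $n^*(k,p)$ is the smallest number of rows of a $k$-reliable design with $p$ columns.
\end{itemize}

\section{The optimal sample size is nearly $\min\{p,k\log p,k^2\}$}

\begin{thm}\label{main}
Let $16\le k\le p$.\\
{\bf Necessary number of observations:}
\begin{itemize}
\item[i)] $\displaystyle n^*(k,p)\ge c\min\Big\{k^2,\ \frac{k\log p}{\log k}\Big\}$,
\item[ii)] $\displaystyle n^*(k,p)\ge c\min\Big\{p,\ \frac{k\log k}{(\log\log k)^3}\Big\}$.
\end{itemize}
{\bf Sufficient number of observations:} $n^*(k,p)\le C\min\{p,\,k\log p,\,k^2\}$. This bound is attained by designs in general position, with a strict inequality in (\ref{IC}).
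\end{thm}

The contribution of this article is the pair of lower bounds, since the upper bound comes from the three designs above. By i), the upper bound is within a factor $C\log k$ of $n^*(k,p)$ for every $p$, and within a constant factor when $p\ge k^k$. By ii), it is within a factor $CA(\log\log k)^3$ when $p\le k^A$.

Neither large signals nor a data-driven tuning parameter can circumvent these bounds.

\begin{corr}\label{path}
Let $X$ be in general position with $n<n^*(k,p)$, and let $\varepsilon$ and $-\varepsilon$ have the same distribution. There is $j\le k$ with the following property. If $s$ is a uniform $j$-sparse sign vector independent of $\varepsilon$ then, with probability at least $\delta/2$,
$$S(\widehat\beta(\lambda))\ne s\quad\text{for every $\lambda>0$ and every $\beta$ such that $S(\beta)=s$.}$$
\end{corr}

Condition (\ref{IC}) depends only on $X'X$, so $n$ may be replaced by the rank of $X$. The bounds therefore also apply after any preconditioning, and any weighting of the columns, which depend on $X$ alone.

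Both lower bounds treat irrepresentability as a maximum principle: for most sets $U$, many combinations of the columns $(X'X_l)_{l\in U}$ reach their largest absolute value on $U$. The difficulty is that columns can be extremely close to each other, at many different scales. All errors therefore have to be measured relative to these small distances.

For i), we use that a typical support contains about $k^2$ pairs, so only a fraction $O(1/k^2)$ of all pairs of columns can interact badly. When $n\ll k^2$, the columns which interact well with a given one still span almost all the others. This provides a single norm in which polynomial precision is enough, and a packing argument concludes. For ii), we sparsify a linear relation among the columns, and obtain a combination whose maximum lies outside its support.

Several tools are borrowed. The packing step is in the spirit of \cite{ln}. Bases of maximal volume are the barycentric spanners of \cite{ak}. The sparsification is a form of Maurey's empirical method \cite{pisier}. The averaging over prefixes in Lemma \ref{axes}, with its forward and reverse martingales, comes from Aden-Ali et al.\ \cite{aden}.

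\section{The best identifiability and irrepresentability curves}

{\bf Proportional dimensions.} Let $p/n$ tend to a constant larger than $2$. For a Gaussian design, $p^X_{\rm Idtf}$ stays close to $1$ up to a sparsity proportional to $n$ \cite{dt}. By ii), no design keeps $p^X_{\rm IC}$ above $1-\delta$ up to sparsity $Cn(\log\log n)^3/\log n$. Thresholded LASSO on a Gaussian design thus outperforms LASSO on every design, by a factor $(\log n)^{1-o(1)}$.

{\bf Very large $p$.} Here thresholding brings no first-order gain on a Gaussian design, because both transitions occur at $n\approx2k\log p$ \cite{dt,wain}. Optimized designs behave differently. For each $\alpha>0$, Barvinok, Lee and Novik \cite{bln} construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which all but a fraction $k^{-\alpha}$ of the sets of $k$ vertices span a $(k-1)$-dimensional face. Take one vertex of each antipodal pair as a column. These faces then correspond to identifiable sign vectors \cite{dt}. So $k^{1+o(1)}$ observations are enough for thresholded LASSO, whereas by i) LASSO needs $ck^2$ observations as soon as $p\ge k^k$.

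\section{Conclusion}

The choice of the design helps LASSO only to a limited extent. It caps the sample size at order $k^2$, and below this level it saves at most a logarithmic factor over a Gaussian matrix or the identity. We expect that $n^*(k,p)$ has exactly the order $\min\{p,k\log p,k^2\}$, but we have not removed the factors $\log k$ and $(\log\log k)^3$. We have not optimized the level $\delta$. Our proofs use random signs, and do not cover signals known to be positive.

\section{Appendix}

\subsection{Proof of Corollary \ref{path} and of the upper bound}

{\bf Proof of Corollary \ref{path}:} We follow \cite{wain}. Choose $j\le k$ with $p^X_{\rm IC}(j)<1-\delta$ and let $s$ violate (\ref{IC}). If $\ker(X_I)\neq\{0\}$, then $s$ is never selected, because in general position the active columns of LASSO are linearly independent \cite{ryan}. Otherwise $v:=X_l'X_I(X_I'X_I)^{-1}s_I$ satisfies $|v|>1$ for some $l\notin I$. Let $\widetilde X_l$ be the component of $X_l$ orthogonal to the columns of $X_I$. The optimality conditions require $|v+\widetilde X_l'\varepsilon/\lambda|\le1$, and hence $v\widetilde X_l'\varepsilon<0$. This event does not depend on $\lambda$ or on the magnitudes in $\beta$, and has probability at most $1/2$. $\hfill\square$

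\medskip\noindent
{\bf Proof of the upper bound:} The identity gives $n=p$. With $\lceil k^2/\delta\rceil$ planes, filled as evenly as possible, the design of Section \ref{illus} fails with probability at most $\delta/2$.

Now let $X$ be standard Gaussian with $n=\lceil Ck\log p\rceil$, and let $s$ be $j$-sparse. Given $X_I$, the entries of the vector in (\ref{IC}) are centered normal variables, with a variance distributed as $j/\chi^2_{n-j+1}$. The strict inequality thus fails with probability at most $e^{-cn}+2pe^{-n/(8k)}<\delta/k$. Summing over $j\le k$ shows that some realization is $k$-reliable.

Strict inequalities persist under a small perturbation, which puts the columns in general position. $\hfill\square$

\subsection{Good supports}

From now on $X$ is $k$-reliable. Then $n\ge k$, so we may assume that $k$ exceeds any given constant. For a set $U$ of indices, let $V_U\subset\R^p$ be the span of $(X'X_l)_{l\in U}$. All these spaces lie in one space of dimension at most $n$. If $\ker(X_U)=\{0\}$, put
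$$W_U:=X'X_U(X_U'X_U)^{-1},\qquad \mathcal C_U:=\{\mu\in\R^U:\|W_U\mu\|_\infty\le1\}.$$
Thus $W_U\mu$ is the only element of $V_U$ which equals $\mu$ on $U$. We call $U$ \emph{good} if $\ker(X_U)=\{0\}$ and $A_U:=\mathcal C_U\cap\{-1,1\}^U$ has density at least $1-10^{-3}$ in $\{-1,1\}^U$. By Markov's inequality, a uniform set of any size $j\le k$ is good with probability at least $1-10^{-3}$.

A set $B\subset U$ is \emph{shattered} if every element of $\{-1,1\}^B$ is the restriction of an element of $A_U$. A vector $v$ \emph{peaks} at $i$ if $v_i=\|v\|_\infty$.

\begin{lemm}\label{cube}
Let $U$ be good, with $2\le|U|\le k$.
\begin{itemize}
\item[a)] If two coordinates of $\mu$ lie in $[-1,1]$ and the others have Euclidean norm at most $1/2$, then $\mu\in\mathcal C_U$. In particular, the rows of $W_U$ have Euclidean norm at most $2$.
\item[b)] Let $B$ be shattered. For more than $9/10$ of the vectors $s\in\{-1,1\}^B$, the set $\mathcal C_U$ contains every $\mu\in[-1,1]^U$ with $\|\mu-(s,0)\|_\infty\le k^{-2}$.
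\end{itemize}
\end{lemm}
{\bf Proof:} For a unit vector $w$ and uniform signs $y$, the Paley--Zygmund inequality gives $\P(w'y\ge1/2)\ge3/32$. So the convex hull of a set of sign vectors of density above $29/32$ contains the Euclidean ball of radius $1/2$. After two signs are fixed, $A_U$ still has density at least $0.996$. Part a) follows by convexity.

For more than $9/10$ of the vectors $s$, the fibre of $A_U$ over $s$ has density above $29/32$. Fix such an $s$. For $l\in B$ write $\mu_l=s_l(1-2a_l)$, so that $a_l\ge0$ and $a:=\sum_la_l\le1/k$. Let $y^{l}\in A_U$ extend the vector $s$ with its $l$-th sign flipped. Then $(\mu-\sum_la_ly^l)/(1-a)$ equals $s$ on $B$, and has Euclidean norm at most $3/\sqrt k\le1/2$ outside $B$. It belongs to $\mathcal C_U$, and hence so does $\mu$. $\hfill\square$

\subsection{Proof of Theorem \ref{main} i)}

Since $n\ge k$, we may assume that $p\ge k^{10}$. We also assume that $n\le c_1k^2$, for a small absolute constant $c_1$, and we prove that $k\log p\le Cn\log k$.

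Put $t:=\lfloor k/2\rfloor$, $m:=\lfloor10^{-8}k\rfloor$ and $p':=p-t$. Let $T$ be a uniform set of size $t$, let $F$ be a uniform subset of $\overline T$ of size $m$, and let $U:=T\cup F$. An index $i\notin T$ is \emph{regular} if $T\cup\{i\}$ is good and
$$\theta_i:=W_{T\cup\{i\}}e_i\quad\text{satisfies}\quad\|\theta_i\|_2^2\le8000\,p/k .$$
By Lemma \ref{cube} a), the matrix $W$ of a good set has squared Frobenius norm at most $4p$. By exchangeability, a uniform $i\notin T$ is therefore regular with probability at least $0.998$. We can thus fix $T$ so that the probabilities of the following three events have sum at most $0.01$, where $l$ is uniform in $F$: $l$ is not regular; $U$ is not good; $U\setminus\{l\}$ is not good.

For a regular $i$, the vector $\theta_i$ vanishes on $T$ and $\theta_i(i)=\|\theta_i\|_\infty=1$. Moreover $\theta_i(j)=\widetilde X_i'\widetilde X_j/\|\widetilde X_i\|_2^2$, where $\widetilde X_j$ is the component of $X_j$ orthogonal to the columns of $X_T$. Hence $\theta_i(l)$ and $\theta_l(i)$ have the same sign. Finally, by Markov's inequality,
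\begin{equation}\label{isol}
\P\big(\|(\theta_i)_{F\setminus J}\|_2>1/4\ \big|\ J\subset F\big)\le0.01\qquad\text{for }J=\{i\}\text{ and for }J=\{i,l\}.
\end{equation}

The next lemma is the only place where $n\le c_1k^2$ is used.

\begin{lemm}\label{sep}
There is a set $\mathcal P$, containing all but at most $0.02p'$ of the regular indices, with the following property. For distinct $i,j\in\mathcal P$ and signs $\sigma,\sigma'$, let
$$\varphi(v):=\sigma v_i-\sigma'v_j,\qquad g:=\varphi(\sigma\theta_i-\sigma'\theta_j).$$
Then $g>0$, and $|\varphi(\theta_l)|\le k^3g$ for every $l\in\mathcal P$.
\end{lemm}
{\bf Proof:} Call an ordered pair $(i,l)$ of distinct regular indices \emph{compatible} if
$$v:=\theta_i-S(\theta_i(l))\,\theta_l/k$$
peaks at $i$. This holds whenever $U$ is good, $i,l\in F$ and $\|(\theta_i)_{F\setminus\{i,l\}}\|_2\le1/4$. Indeed, in that case $v_i\ge1-1/k\ge|v_l|$, and the other coordinates of $v_U$ have norm at most $1/4+1/\sqrt k\le v_i/2$. Lemma \ref{cube} a) then applies to $v_U/v_i$.

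Join $i$ and $l$ by an edge if $(i,l)$ or $(l,i)$ is incompatible. Put $D:=\lceil10^4p'/m^2\rceil$, and take a maximal subgraph $\Gamma$ with all degrees at most $D$. Suppose that $\Gamma$ has at least $p'D/200$ edges. The expected number $\nu$ of its edges inside $F$ is then at least $25$. Fix an incompatible orientation $(i,l)$ of each edge, and let $Z$ count the edges inside $F$ with $\|(\theta_i)_{F\setminus\{i,l\}}\|_2\le1/4$. By (\ref{isol}),
$$\E Z\ge0.99\,\nu,\qquad \E Z^2\le\nu(1+2Dm/p'+\nu)\le\nu(2+\nu).$$
So $\P(Z>0)>0.9$. This is impossible, since $Z=0$ when $U$ is good.

Consequently at most $p'/100$ vertices have degree $D$ in $\Gamma$. Let $\mathcal P_0$ consist of the other regular indices. By maximality, each element of $\mathcal P_0$ has fewer than $D$ neighbours in $\mathcal P_0$ in the full graph.

Let $i,j\in\mathcal P_0$. Then $g$ is the sum of the two non-negative numbers $\varphi(\sigma\theta_i)$ and $-\varphi(\sigma'\theta_j)$. Suppose that $(i,l)$ and $(j,l)$ are compatible, and that $\varphi(\eta\theta_l)>0$ for a sign $\eta$. Then $\eta\sigma\theta_l(i)>0$ or $\eta\sigma'\theta_l(j)<0$. In the first case, compatibility gives $\varphi(\sigma\theta_i-\eta\theta_l/k)\ge0$. In the second, it gives $\varphi(\sigma'\theta_j+\eta\theta_l/k)\le0$. Therefore
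\begin{equation}\label{most}
|\varphi(\theta_l)|\le kg\quad\text{for all but at most $2D$ indices }l\in\mathcal P_0 .
\end{equation}

We now delete indices from $\mathcal P_0$ in $2D+1$ rounds. Each round deletes, among the remaining vectors $\theta_l$, a basis of maximal volume of their span. Let $\mathcal P$ be what is left. At most $n(2D+1)\le p'/100$ indices are deleted, provided that $c_1$ is small. By Cramer's rule, each $\theta_l$ with $l\in\mathcal P$ has coordinates in $[-1,1]$ in every deleted basis. One of these bases contains none of the exceptions in (\ref{most}). So $|\varphi(\theta_l)|\le nkg\le k^3g$.

Finally, if $g=0$ then $|\theta_i(j)|=|\theta_j(i)|=1$. By Lemma \ref{cube} a), the $j$-th row of $W_{T\cup\{i\}}$ is then $\pm e_i$, so $\pm X_i$ is an orthogonal projection of $X_j$. Likewise $\pm X_j$ is an orthogonal projection of $X_i$. Hence $X_i=\pm X_j$, which is excluded. $\hfill\square$

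\medskip\noindent
{\bf Encoding a support.} Call $l\in F$ \emph{nice} if $l\in\mathcal P$, $U\setminus\{l\}$ is good and $\|(\theta_l)_{F\setminus\{l\}}\|_2\le1/4$. A uniform $l\in F$ is nice with probability at least $0.96$. So, for at least half of the sets $F$, the set $U$ is good and there are at least $m/2$ nice indices. We consider only these sets.

The restrictions of the elements of $A_U$ to the nice indices have density above $1/2$. By the Sauer--Shelah lemma \cite{sauer}, some set $B$ of $b:=\lfloor m/4\rfloor$ nice indices is shattered. For $l\in B$ define the linear form
$$\psi_l(v):=v_l-(W_{U\setminus\{l\}}v_{U\setminus\{l\}})_l .$$
It vanishes on $V_{U\setminus\{l\}}$. By Lemma \ref{cube} a),
\begin{equation}\label{psi}
|\psi_l(v)|\le3\sqrt k\,\|v_U\|_\infty,\qquad\psi_l(\theta_l)\ge1/2 .
\end{equation}
For a uniform $s\in\{-1,1\}^B$ we have $|\psi_l(W_U(s,0))|\ge1$ with probability at least $1/2$, as one sees by conditioning on the signs other than $s_l$. With probability at least $1/3$, this inequality holds for at least $b/4$ indices $l$. Choose such an $s$ which also satisfies Lemma \ref{cube} b), and call these indices \emph{essential}.

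Let $(\gamma_l)_{l\in B}$ be distinct multiples of $k^{-5}$ in $[0,k^{-4}]$. Let $x\in V_U$ take the values $s_l(1-\gamma_l)$ on $B$ and $0$ on $U\setminus B$. Then $\|x\|_\infty\le1$, and $|\psi_l(x)|\ge1/2$ for every essential $l$. Write
$$x=z+v,\qquad z=\sum_{l\in B}c_l\theta_l,\qquad v\in V_{U\setminus B}.$$
Since $\psi_l(x)=c_l\psi_l(\theta_l)$, (\ref{psi}) gives $|c_l|\le6\sqrt k$. Hence $z\in k^2Q$, where $Q\subset[-1,1]^p$ is the convex hull of $\{\pm\theta_l:l\in\mathcal P\}$.

Fix a partition of $k^2Q$ into cells in which all differences lie in $k^{-20}Q$. Fix also a partition of $[-1,1]^p\cap{\rm im}(X')$ into cells of $\ell_\infty$-diameter at most $k^{-20}$. Both sets have dimension at most $n$, so by the volume bound at most $k^{50n}$ pairs of cells are needed. The \emph{code} of $F$ consists of $U\setminus B$, the cell of $z$ and the cell of $x$.

\begin{lemm}\label{code}
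If $F$ and $F^*$ have the same code, then $F^*$ contains every essential index of $F$.
\end{lemm}
{\bf Proof:} Objects attached to $F^*$ carry a star. Suppose that an essential index $l$ is missing from $H:=U\cap U^*$. Put $w:=W_Hx_H$. The vector $x-w\in V_U$ vanishes on $H\supset U\setminus B$, and $\psi_l(x-w)=\psi_l(x)$. By (\ref{psi}),
$$\rho:=\|(x-w)_U\|_\infty\ge1/(6\sqrt k).$$
Let $r:=\pm(x-w)/\rho$, with the sign for which $\max_{j\in B}s_jr_j=1$. By Lemma \ref{cube} a), $\|r\|_\infty\le2\sqrt k$.

Choose $\tau\in[k^{-3},2k^{-3}]$ such that the numbers $s_j(x_j+\tau r_j)$, $j\in B$, differ pairwise by at least $k^{-8}$, and the same holds for the numbers $s^*_j(x^*_j+\tau r_j)$, $j\in B^*$. To see that this is possible, note that each difference is an affine function of $\tau$ whose absolute value at $0$ is at least $k^{-5}$. If it is smaller than $k^{-8}$ somewhere in the interval, its slope is at least $k^{-2}/4$ in absolute value. Each of the at most $k^2$ pairs therefore excludes a set of length at most $8k^{-6}$.

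We have $y:=x+\tau r=(1+a)x-aw$ with $|a|=\tau/\rho\le1$. Put
$$y^*:=y-(1+a)(z-z^*)=(1+a)(z^*+v)-aw .$$
Then $y\in V_U$. Also $y^*\in V_{U^*}$, because $U\setminus B=U^*\setminus B^*$. Since the codes agree, $\|y^*-(x^*+\tau r)\|_\infty\le3k^{-20}$.

Let $i\in B$ maximize $s_iy_i$ and let $j\in B^*$ maximize $s^*_jy^*_j$. We have $s_iy_i\ge1-k^{-4}+k^{-3}>1$, whereas $y=x$ on $H$. So $i\notin H$, and in particular $i\ne j$.

By the choice of $\tau$, the restriction of $y-k^{-9}s_i\theta_i$ to $U$ has its largest absolute value at $i$, with sign $s_i$. After division by this value, it is within $k^{-2}$ of $(s,0)$. By Lemma \ref{cube} b), the vector $s_i(y-k^{-9}s_i\theta_i)$ peaks at $i$. In the same way $s_j^*(y^*-k^{-9}s^*_j\theta_j)$ peaks at $j$. With $\sigma=s_i$ and $\sigma'=s_j^*$ in Lemma \ref{sep}, we obtain
$$\varphi(y-k^{-9}\sigma\theta_i)\ge0\ge\varphi(y^*-k^{-9}\sigma'\theta_j),$$
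and so $\varphi(y-y^*)\ge k^{-9}g$. On the other hand $y-y^*\in2k^{-20}Q$, so $\varphi(y-y^*)\le2k^{-17}g$. This contradicts $g>0$. $\hfill\square$

\medskip\noindent
{\bf End of the proof of i):} There are at most $p^{m-b}k^{50n}$ codes. By Lemma \ref{code}, at most $p^{3b/4}$ sets share a code. Therefore
$$\tfrac12\Big(\frac{p}{2m}\Big)^m\le\tfrac12\binom{p'}{m}\le k^{50n}p^{m-b/4}.$$
Since $m\le n$ and $b\ge ck$, this gives $k\log p\le Cn\log k$. $\hfill\square$

\subsection{Proof of Theorem \ref{main} ii)}

The notation of the previous subsection is no longer in force. We may assume that $p\ge2n$ and that $n$ is large. Let $K$ be a large absolute constant; the constants $C$ below do not depend on $K$. Put
$$L:=\Big\lfloor\frac{\log n}{K^3(\log\log n)^3}\Big\rfloor,\quad M:=KL\log^2L,\quad\Lambda:=KM,\quad m:=\lceil\Lambda\rceil,\quad N:=L^{10}.$$
Then $N^m\le n^{0.001}$ and $e^{C\Lambda}=n^{o(1)}$. It is enough to derive a contradiction from $k\ge2Kn/L$.

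Define $\|v\|_U:=\max\{\|v_U\|_\infty,\|v_U\|_2/\sqrt\Lambda\}$. For every set $U$, fix a subspace $E_U\subset V_U$ of maximal dimension on which
\begin{equation}\label{maxp}
\|v\|_\infty\le\|v\|_U,
\end{equation}
and let $\df(U):=|U|-\dim E_U$. Restriction to $U$ is injective on $E_U$, and $E_U$ has codimension at most $\df(U)$ in $V_U$.

\begin{lemm}\label{defl}
If $U$ is uniform of size $j\le k$, then $\P(\df(U)>n^{0.55})\le n^{-3}$.
\end{lemm}
{\bf Proof:} We first show that $\df(U)\le e^{C\Lambda}$ when $U$ is good. Choose successively, for as long as possible, vectors $\mu_1,\mu_2,\ldots\in\R^U\setminus\mathcal C_U$ with $\|\mu_a\|_U\le1$, subject to constraints given below. For each $a$, some row $w_a$ of $\pm W_U$ satisfies $w_a'\mu_a>1$. Let $J_a:=\{l:|\mu_a(l)|>1/2\}$. Obtain $\nu_a$ from $\mu_a$ by replacing its coordinates in $J_a$ with the values $\pm1$ which maximize $w_a'\nu_a$. Then $w_a'\nu_a>1$, $|J_a|\le4\Lambda$ and $\|\nu_a\|_2^2\le4\Lambda$. The constraints are that every later $\mu_b$ vanishes on $J_a$ and is orthogonal to $\nu_a$.

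Suppose that $D$ steps are possible. For $a<b$ we have $|\nu_a'\nu_b|\le4\sqrt\Lambda\,\|(\nu_a)_{J_b}\|_2$. The sets $J_b$ are disjoint, so $\sum_{b>a}|\nu_a'\nu_b|\le8\Lambda\sqrt D$. For a uniform $s\in\{-1,1\}^U$ put $Z_a:=\prod_l(1+\nu_a(l)s_l)$ and $Z:=D^{-1}\sum_aZ_a$. Then
$$\E Z^2\le D^{-2}\sum_{a,b}e^{\nu_a'\nu_b}\le1+e^{4\Lambda}\big(1/D+16\Lambda/\sqrt D\big)\le2\qquad\text{if }D\ge e^{C\Lambda}.$$
Under the density $Z_a$, the signs are independent with mean $\nu_a$. Those in $J_a$ are constant, and the others have kurtosis at most $3$. So $\zeta:=w_a'(s-\nu_a)$ is centered and satisfies $\E\zeta^4\le3(\E\zeta^2)^2$, which implies $\P(\zeta\ge0)\ge1/12$. It follows that $1/12\le\E[Z\,{\bf 1}_{s\notin A_U}]\le\sqrt{2\cdot10^{-3}}$, which is false. The construction therefore stops before $e^{C\Lambda}$ steps. The image under $W_U$ of the subspace defined by the constraints then satisfies (\ref{maxp}), so $\df(U)\le e^{C\Lambda}$.

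Adding an index to $U$ increases $\df$ by at most $1$, since $E_U$ can be kept. Removing an index $l$ also increases it by at most $1$: use $E_U\cap V_{U\setminus\{l\}}\cap\{v_l=0\}$. Azuma's inequality thus gives $\P(|\df(U)-\E\df(U)|>x)\le2e^{-cx^2/n}$. Since $U$ is good with probability above $1/2$, the lemma follows. $\hfill\square$

\medskip
Deleting columns outside $U$ does not increase $\df(U)$. By averaging, we may therefore keep only $2n$ columns and assume from now on that
\begin{equation}\label{meandef}
p=2n,\qquad\E\df(U)\le n^{0.6}\ \text{ for a uniform set $U$ of any size at most }Kp/L .
\end{equation}
This is the only property of the design used below.

Put $r:=\lceil p/L\rceil$ and $t:=10^6r$. Let $T$ consist of the first $t$ terms of a uniform permutation $(a_1,\dots,a_p)$ of the indices.

\begin{lemm}\label{axes}
There are vectors $\theta_i\in V_{T\cup\{i\}}$, $i\notin T$, depending on the permutation, with $\|\theta_i\|_\infty\le1$ and $\|\theta_i\|_2^2\le L$, and with the following properties. Let $\Theta$ be the matrix with columns $\theta_i$, let $R_j:=\sum_i\theta_i(j)^2$, and call $j$ \emph{heavy} if $R_j>40L\log L$. Then
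$$\E\sum_{i\notin T}\|(\theta_i-e_i)_{T\cup\{i\}}\|_2^2\le10^{-5}p,\qquad\E\sum_{j\ {\rm heavy}}R_j\le16pL^{-4},\qquad\E\|\Theta'\Theta\|_F\le3L^2\sqrt p .$$
\end{lemm}
{\bf Proof:} For a set $A$, equip $E_A$ with the norm $\|v_A\|_2$. By (\ref{maxp}), each coordinate is a linear form of norm at most $1$. So the quadratic form $\|v\|_2^2$ has trace at most $p$, and $\|v\|_2^2\le L\|v_A\|_2^2$ on a subspace of codimension at most $r$. For $i\in A$, let $\theta^A_i$ be the element of this subspace whose restriction to $A$ is closest to $e_i$. Since this is an orthogonal projection,
\begin{equation}\label{loo}
\sum_{i\in A}\|(\theta_i^A-e_i)_A\|_2^2\le\df(A)+r,\qquad\sum_{i\in A}\theta^A_i(j)^2\le1\ \text{ for all }j,\qquad\sum_{i\in A}\theta_i^A(\theta_i^A)'\preceq L\,{\rm Id}.
\end{equation}
Let $A_\tau:=\{a_1,\dots,a_\tau\}$, where $\tau$ always ranges over $t-r<\tau\le t$, and define
$$\theta_i:=\frac1r\sum_\tau\theta_i^{A_{\tau-1}\cup\{i\}} .$$
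For a uniform $i\notin T$, the set $A=A_{\tau-1}\cup\{i\}$ is uniform and $i$ is uniform in $A$. Moreover $T\setminus A$ is a uniform subset of $\overline A$ with at most $r$ elements. By (\ref{meandef}) and (\ref{loo}), $\E\|(\theta_i^A-e_i)_{T\cup\{i\}}\|_2^2\le(n^{0.6}+3r)/\tau\le10^{-5}$. The first bound follows by convexity.

Fix $j$, let $y_\tau:=\theta^{A_\tau}_{a_\tau}(j)^2\in[0,1]$, and let $\bar y_\tau$ be its mean given $a_1,\dots,a_{\tau-1}$. By convexity $R_j\le L\sum\bar y_\tau$. Given $A_\tau,a_{\tau+1},\dots,a_p$, the mean of $y_\tau$ is at most $1/\tau$. Conditioning backwards thus gives $\E e^{\sum y_\tau}\le e$. Conditioning forwards gives $\E e^{\sum(\bar y_\tau/2-y_\tau)}\le1$. By the Cauchy--Schwarz inequality, $\E e^{R_j/(4L)}\le2$. For a heavy $j$ we have $R_j\le8L^{-4}e^{R_j/(4L)}$, which proves the second bound.

Finally let $Y_\tau:=\theta^{A_\tau}_{a_\tau}(\theta^{A_\tau}_{a_\tau})'$, with forward conditional mean $\overline Y_\tau$ and backward conditional mean $\widetilde Y_\tau$. Then $\Theta\Theta'\preceq L\sum\overline Y_\tau$, and $\sum\widetilde Y_\tau\preceq L\,{\rm Id}$ by (\ref{loo}). Both $\sum(Y_\tau-\overline Y_\tau)$ and $\sum(Y_\tau-\widetilde Y_\tau)$ are sums of martingale differences, and $\|Y_\tau\|_F\le L$. Each therefore has expected Frobenius norm at most $L\sqrt r$. The third bound follows. $\hfill\square$

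\medskip\noindent
{\bf Blocks.} Give the indices $l\notin T$ independent uniform labels $x_l\in\mathbb Z/N\mathbb Z$. The indices with label $b$ form the \emph{block} $b$, and $\Theta_b$, $h_b$ denote restrictions to this block. For a set $\mathcal B$ of labels put $U(\mathcal B):=T\cup\{l:x_l\in\mathcal B\}$.

Let $\mathfrak F$ be the family of the sets of at most $3N/L$ labels which are unions of at most $m$ cyclic intervals. Then $|\mathfrak F|\le n^{0.003}$. For $\mathcal B\in\mathfrak F$, the set $U(\mathcal B)$ is uniform given its size, and this size exceeds $Kp/L$ with probability at most $e^{-cp/L}$. By (\ref{meandef}),
$$\Delta:=\sum_{\mathcal B\in\mathfrak F}\df(U(\mathcal B))\quad\text{satisfies}\quad\E\Delta\le n^{0.61}.$$
Fix a permutation for which the three quantities in Lemma \ref{axes}, and the conditional mean of $\Delta$, are at most five times their bounds. Only the labels remain random.

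\medskip\noindent
{\bf Linear relations.} Let $\Pi$ be the orthogonal projection onto $\ker\Theta$. Its trace is at least $p-t-n\ge0.4p$, so $\Pi_{ii}\ge0.1$ for at least $0.3p$ indices $i$. For these indices put $h^i:=-\Pi e_i/\Pi_{ii}$. Then $h^i_i=-1$, $\|h^i\|_2^2\le10$ and $\sum_i(h^i_l)^2\le100$ for every $l$. By Markov's inequality, there is a set $I$ of at least $p/4$ of these indices for which, with $h=h^i$,
\begin{equation}\label{centre}
\|(\theta_i-e_i)_{T\cup\{i\}}\|_2\le0.1,\qquad\sum_lh_l^2\|(\theta_l)_T\|_2^2\le C,\qquad\sum_lh_l^2\sum_{j\ {\rm heavy}}\theta_l(j)^2\le CL^{-4}.
\end{equation}

We need relations to which (\ref{maxp}) applies. Let $\Pi^*$ be the orthogonal projection onto
$$\{h\in\ker\Theta:\ \Theta_bh_b\in E_{U(\mathcal B)}\text{ whenever }b\in\mathcal B\in\mathfrak F\},$$
and put $h^{i*}:=\Pi^*h^i$. The projection $\Pi-\Pi^*$ has rank at most $N\Delta$. Pairing it with the block diagonal part of $\Theta'\Theta$ gives
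\begin{equation}\label{clean}
\E\sum_{i\in I}\sum_b\|\Theta_b(h^i-h^{i*})_b\|_2^2\le100\,\|\Theta'\Theta\|_F\,\E\sqrt{N\Delta}\le n^{0.9}.
\end{equation}

\medskip\noindent
{\bf Sparsification.} Fix $i\in I$ and write $h=h^i$, $h^*=h^{i*}$. The set $J:=\{j\ne i:|\theta_i(j)|>1/4\}$ is disjoint from $T$ and has at most $16L$ elements. Define sampling probabilities
$$q_l:=1\ \text{ for }l\in J\cup\{i\},\qquad q_l:=\min\{1,(1+\lfloor MLh_l^2\rfloor)/L\}\ \text{ for the other }l\notin T .$$
Call $l$ \emph{special} if $q_l>1/L$. There are at most $L^3$ special indices, and their probabilities $q_l$ have sum at most $21M$. Let $q^*_b$ be the largest $q_l$ in block $b$, or $1/L$ if the block is empty. For a shift $y\in\mathbb Z/N\mathbb Z$ put
$$\omega_l(y):=\frac{{\bf 1}\{x_l-y\in[0,Nq_l)\}}{q_l},\qquad\omega^*_b(y):=\frac{{\bf 1}\{b-y\in[0,Nq^*_b)\}}{q^*_b},$$
$$\xi_y:=\sum_l\omega_l(y)h_l\theta_l,\qquad\xi^*_y:=\sum_b\omega^*_b(y)\Theta_bh^*_b,\qquad\theta^*:=-\Theta_{x_i}h^*_{x_i}.$$
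Each weight has average $1$ over $y$, so $\sum_y\xi^*_y=0$. Finally let $\mathcal S_y:=\{b:\omega_b^*(y)>0\}$ and $U_y:=U(\mathcal S_0\cup\mathcal S_y)$.

\begin{lemm}\label{sparse}
For a uniform $i\in I$, the following properties hold together with probability at least $1/2$.
\begin{itemize}
\item[a)] The special indices have distinct labels and, for each $y$, at most $m/4$ of them satisfy $\omega_l(y)>0$.
\item[b)] $\|\theta^*-\theta_i\|_2\le0.01$.
\item[c)] $N^{-1}\sum_y\big(\|\xi^*_0\|_{U_y}+\|\xi^*_y\|_{U_y}\big)\le0.03$.
\end{itemize}
\end{lemm}
{\bf Proof:} By Chernoff's inequality, a) fails with probability at most $L^6/N+N2^{-m/4}=o(1)$.

Let $h^\circ$ be $h$ with its special coordinates set to zero. Under a), the norms $\|\theta^*-\theta_i\|_2$ and $\|\xi^*_y-\xi_y\|_2$ are all at most
\begin{equation}\label{err}
L\sum_b\|\Theta_b(h-h^*)_b\|_2+L\sum_{l\ {\rm special}}\|\Theta_{x_l}h^\circ_{x_l}\|_2 .
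\end{equation}
The first term has mean $o(1)$ by (\ref{clean}). Since $\Theta h=0$, we have $\|\Theta h^\circ\|_2\le CL^2$. Hence $\E\|\Theta_{x_l}h^\circ_{x_l}\|_2^2\le10L/N+CL^4/N^2$, and the second term has mean at most $CL^{-1/2}$. So (\ref{err}) is at most $0.01$ with probability $1-o(1)$. This proves b). Since $K$ is large, c) will follow from Markov's inequality once we show that
\begin{equation}\label{goal}
\E\|\xi\|_{U_y}\le C/\sqrt K\qquad\text{for }\xi\in\{\xi_0,\xi_y\}.
\end{equation}

The coordinate $\xi(j)=\sum_l(\omega_l-1)h_l\theta_l(j)$ is a sum of independent centered terms. Only the indices with $q_l<1$ contribute, and for them $q_l\ge\max\{1/L,Mh_l^2\}$. Each term is thus bounded by $1/\kappa$, where $\kappa:=\sqrt{M/L}=\sqrt K\log L$. By (\ref{centre}), the variances $v_j$ of the $\xi(j)$ satisfy
$$v_j\le R_j/M,\qquad\sum_jv_j\le10L^2,\qquad\sum_{j\in T}v_j\le CL,\qquad\sum_{j\ {\rm heavy}}v_j\le CL^{-3}.$$
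In particular $v_j\le1$ for all $j$. If $j$ is not heavy, then $\kappa^2v_j\le40\log L$, and so
$$\E\cosh(\kappa\xi(j))-1\le e^{\kappa^2v_j}-1\le\kappa^2v_jL^{40}.$$
Sum over these $j$ and apply Jensen's inequality. Their largest $|\xi(j)|$ has mean at most $44\log L/\kappa=44/\sqrt K$. The heavy coordinates contribute $o(1)$. Hence $\E\|\xi\|_\infty\le C/\sqrt K$.

It remains to bound the Euclidean norm on $U_y$. For $j\notin T$, the term $l=j$ of $\xi(j)$ has second moment at most $Lh_j^2$, and the other terms do not depend on $x_j$. Given the other labels, $j\in U_y$ with probability at most $2q_j+L^3/N\le3q_j$. Therefore
$$\E\|\xi_{U_y}\|_2^2\le\sum_{j\in T}v_j+2L\|h\|_2^2+6\sum_{j\notin T}q_jv_j\le CM .$$
As $\Lambda=KM$, this proves (\ref{goal}). $\hfill\square$

\medskip\noindent
{\bf End of the proof of ii):} Let $i$ satisfy Lemma \ref{sparse}, and put $a:=x_i$. Let $\mathcal J$ be the set of the labels of $J$, and put
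$$\mathcal B_y:=(\mathcal S_0\cup\mathcal S_y)\setminus\mathcal J,\qquad\mathcal B_*:=\mathcal S_0\setminus\{a\}.$$
By Lemma \ref{sparse} a), these sets and $\mathcal S_0$ belong to $\mathfrak F$, and $a\in\mathcal B_y$.

\emph{The sparsified vector peaks at $i$.} We have $\theta^*\in E_{U(\mathcal B_y)}$, $\theta^*(i)\ge0.89$ and $\|\theta^*\|_2\le\sqrt\Lambda/4$. Moreover $|\theta^*(j)|\le0.26$ for the other $j\in U(\mathcal B_y)$. By (\ref{maxp}), both $\theta^*+z$ and $\theta^*-z$ peak at $i$ whenever $z\in E_{U(\mathcal B_y)}$ and $\|z\|_{U(\mathcal B_y)}\le1/4$. Thus, for every index $j$, every sign $\sigma$ and every $z\in E_{U(\mathcal B_y)}$,
\begin{equation}\label{lip}
|z_i-\sigma z_j|\le4\|z\|_{U(\mathcal B_y)}\big(\theta^*(i)-\sigma\theta^*(j)\big).
\end{equation}
The blocks in $\mathcal J$ have weight $1$ for every shift, so $\xi^*_0-\xi^*_y\in E_{U(\mathcal B_y)}$. The average of these vectors over $y$ is $\xi_0^*$. By (\ref{lip}) and Lemma \ref{sparse} c), the vector $u:=\theta^*+\xi^*_0$ satisfies
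\begin{equation}\label{peak}
u_i-\sigma u_j\ge\tfrac12\big(\theta^*(i)-\sigma\theta^*(j)\big)\ge0\qquad\text{for all }j,\sigma .
\end{equation}

\emph{The maximum principle forces ties.} Block $a$ cancels in $u$. Hence $u\in E_{U_*}$, where $U_*:=U(\mathcal B_*)$ does not contain $i$. Also $u_i\ge0.86$ and $\|u_{U_*}\|_2\le0.28\sqrt\Lambda$. By (\ref{maxp}) and (\ref{peak}), the set $J_0:=\{j\in U_*:|u_j|=u_i\}$ is not empty. Put $\sigma_j:=S(u_j)$.

Applying (\ref{maxp}) to $u+\eta v$, for small $\eta>0$, gives $v_i\le\max_{j\in J_0}\sigma_jv_j$ for all $v\in E_{U_*}$. By the Hahn--Banach theorem, there is a probability vector $\pi$ on $J_0$ such that
$$\varphi_i(v):=v_i-\sum_{j\in J_0}\pi_j\sigma_jv_j$$
vanishes on $E_{U_*}$. For $j\in J_0$, (\ref{peak}) gives $\theta^*(i)=\sigma_j\theta^*(j)$. By (\ref{lip}), $\varphi_i$ therefore vanishes on $E_{U(\mathcal B_0)}$ as well.

\emph{Ties are rare.} Consider the indices $i$ which satisfy Lemma \ref{sparse} and share the same triple $(a,\mathcal B_0,\mathcal B_*)$. Their forms $\varphi_i$ involve only coordinates in $U(\mathcal S_0)$. They are linearly independent, because $J_0$ does not meet block $a$. Since $V_{U(\mathcal S_0)}=V_{U(\mathcal B_0)}+V_{U_*}$, the space
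$$E_{U(\mathcal S_0)}\cap\big(E_{U(\mathcal B_0)}+E_{U_*}\big)$$
has dimension at least $|U(\mathcal S_0)|-3\Delta$. Restriction to $U(\mathcal S_0)$ is injective on this space, and every $\varphi_i$ vanishes on it. So at most $3\Delta$ indices share a triple.

The expected number of indices which satisfy Lemma \ref{sparse} is therefore at most $3N|\mathfrak F|^2\,\E\Delta\le n^{0.7}$. By that lemma it is at least $|I|/2\ge n/4$. This contradiction completes the proof. $\hfill\square$

\begin{thebibliography}{99}
\bibitem{aden} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. {\it J. Comput. System Sci.} 74, 2008.
\bibitem{bln} A. Barvinok, S. J. Lee and I. Novik. Centrally symmetric polytopes with many faces. {\it Israel J. Math.} 195, 2013. arXiv:1106.0449.
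\bibitem{cp} E. Cand\`es and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. {\it Ann. Statist.} 37, 2009.
\bibitem{dt} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. {\it J. Amer. Math. Soc.} 22, 2009.
\bibitem{dossal} C. Dossal, M.-L. Chabanol, G. Peyr\'e and J. Fadili. Sharp support recovery from noisy random measurements by $\ell_1$ minimization. arXiv:1101.1577, 2011.
\bibitem{fpru} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. {\it J. Complexity} 26, 2010.
\bibitem{fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. {\it IEEE Trans. Inform. Theory} 50, 2004.
\bibitem{garg} N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
\bibitem{jia} J. Jia and K. Rohe. Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584, 2012.
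\bibitem{kelner} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.
\bibitem{ln} N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? {\it Discrete Comput. Geom.} 36, 2006.
\bibitem{mb} N. Meinshausen and P. B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. {\it Ann. Statist.} 34, 2006.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{sauer} N. Sauer. On the density of families of sets. {\it J. Combin. Theory Ser. A} 13, 1972.
\bibitem{sbc} W. Su, M. Bogdan and E. Cand\`es. False discoveries occur early on the Lasso path. {\it Ann. Statist.} 45, 2017.
\bibitem{tb} P. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723, 2018.
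\bibitem{tib} R. Tibshirani. Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. Ser. B} 58, 1996.
\bibitem{ryan} R. J. Tibshirani. The lasso problem and uniqueness. {\it Electron. J. Stat.} 7, 2013.
\bibitem{wain} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{zhao} P. Zhao and B. Yu. On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} 7, 2006.
\end{thebibliography}

\end{document}
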